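\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defin}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\title{Minimax rates for nonparametric regression\\ in 2-mixing panel time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation, at a point, of a regression function which is common to
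$N$ time series of length $T$. The panel is 2-mixing with size $v$ within and size $u$
between individuals, the responses have $p>2$ conditional moments, and the joint
densities and absolute cross moments of any two observations are bounded in $L^r$,
$r>2$. We determine the minimax absolute error up to constants, for all $N$, $T$, $u$
and $v$. For fixed $N$, the rate of Johannes and Subba Rao (2007), where it is slower
than the usual rate, can be improved by a power of $T$ at all but at most one positive
size. For sufficiently smooth functions their threshold on $v$ cannot be lowered.

We also find exactly when further individuals improve the rate, and how many are
needed. For example, an arbitrarily wide panel with $u=2$, in which every individual is
an iid sequence, may give no better rate than one of its members. If the smoothness and
the constant in the assumptions are known, a simple bandwidth rule attains the minimax
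rate without knowledge of $u$, $v$, $p$ or $r$.
\end{abstract}

\section{Introduction}
From $T$ independent observations, a regression function of smoothness $s$ on $\R^d$
can be estimated at a point with squared error of order $T^{-2s/(2s+d)}$, and no
estimator does better (Stone, 1980). Much of the literature on dependent data gives
mixing conditions under which this usual rate survives, see for example Bosq (1998),
Hansen (2008) and Asin and Johannes (2017). Optimality is then inherited from the
independent case. Lower bounds which reflect the dependence itself are known for
additive long memory errors (Hall and Hart, 1990; Yang, 2001). For several series,
Cai and Yuan (2011) find the minimax rate when the individuals are independent random
curves, and Lee and Robinson (2015) analyse kernel estimators when they are correlated.

The work closest to ours is Johannes and Subba Rao (2007), cited below as JSR. They
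study $N$ series with a common regression function and restrict only the dependence
between pairs of observations. This is done through two 2-mixing sizes, $v$ within and
$u$ between individuals, which may be arbitrarily small. JSR obtain upper bounds and
close with two questions: whether the bounds are near to minimax, and how to choose the
bandwidth when the sizes are unknown. We know of no lower bound for their panel model
beyond those for independent individuals.

In this paper we answer both questions for the panel model, which includes a single
series as the case $N=1$. We place absolute values inside the cross moment condition of
JSR, as Hansen (2008) does. Our lower bounds hold with or without this change. So do the
matching upper bounds, provided the function is sufficiently smooth and either $N$ is
fixed or $u\ge v$.

In Section~\ref{sec:risk} we give the minimax risk, up to constants, for all $N$ and
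$T$. For fixed $N$ it does not depend on $u$, and it passes through as many as four
regimes as $v$ increases. For growing $N$ it can fall below the usual rate, which the
bound of JSR never does. That bound also suggests that further individuals are useless
when $u\le v$. We show that this is true if $v$ is below one threshold or $u$ is below
another, and false otherwise.

In Section~\ref{sec:ex} we construct the panels which are hardest to estimate from.
They are driven by Poisson shocks of random height and duration. In the most
characteristic example all individuals receive the same shocks, but each with its own
random delay. Every individual is then an iid sequence and any two are only weakly
dependent, yet they all repeat the same information. In Section~\ref{sec:adapt} we show
that, for known smoothness, ignorance of the mixing sizes costs only a constant factor.

Several ingredients are borrowed. The upper bound uses the covariance inequality of
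Rio (1993), and the integral which we maximise is the one in the central limit theorem
of Doukhan, Massart and Rio (1994). Poisson shocks of random duration are a classical
source of long memory (Cox, 1984), and randomly delayed copies of a Poisson process
appear in Cox and Lewis (1972). The bandwidth rule is the method of Lepski (1990) with
the roles of bias and variance exchanged, an idea used by Liu and Gao (2019) for
contaminated samples. The proofs are collected in the appendix.

\section{Notation}
We fix $d\ge1$, $s>0$, $p\in(2,\infty)$, $r\in(2,\infty]$ and $C_0\ge2$, and set
\[
q=1-2/p,\qquad p'=p/(p-1),\qquad \kappa=1-2/r,\qquad I=[-1/2,1/2]^d .
\]
A \emph{panel} is an array $W_{t,i}=(X_{t,i},Z_{t,i})\in\R\times\R^d$, $t\in\Z$,
$i\in\mathbb N$, which is jointly stationary in $t$. We call $(t,i)$ a \emph{cell}, and
we observe the cells with $1\le t\le T$ and $1\le i\le N$. For random elements $W,W'$,
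let $\alpha(W,W')$ be the supremum of $|P(E\cap E')-P(E)P(E')|$ over $E\in\sigma(W)$
and $E'\in\sigma(W')$.

\begin{defin}
A panel is 2-mixing with sizes $v,u\in[0,\infty]$ if
\[
\alpha(W_{t,i},W_{\tau,j})\le C_0
\begin{cases}(1+|t-\tau|)^{-v},& i=j;\\ (1+|t-\tau|)^{-u},& i\ne j.\end{cases}
\]
Here $1^{-\infty}=1$ and $k^{-\infty}=0$ for $k>1$. There is no restriction when
$t=\tau$.
\end{defin}

\begin{defin}
A function belongs to $\mathcal H^s$ if, on $I$, its partial derivatives of order at
most $k=\lceil s\rceil-1$ are bounded by $C_0$, and those of order $k$ are H\"older
continuous with exponent $s-k$ and constant $C_0$.
\end{defin}

For a bandwidth $b\in(0,1]$ we always write
\[
B=b^d,\qquad A=B^{1+\kappa},\qquad M_b=b^{-s/(p-1)},\qquad \Delta=Bb^s=BM_b^{1-p}.
\]
Note that $\Delta^2\le B^2\le A\le B$. Minimum and maximum are written $\wedge$ and
$\vee$. Unless we say otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$
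depend only on $d,s,p,r,u,v$ and $C_0$.

\section{The minimax risk for panel time series}\label{sec:risk}
Our object is to estimate the common regression function at the origin.

\begin{assumption}[Densities and moments]\label{ass}\leavevmode
\begin{itemize}
\item[(i)] There is a $\varphi\in\mathcal H^s$ with
$\E[X_{t,i}|Z_{t,i}]=\varphi(Z_{t,i})$ for all cells.
\item[(ii)] $Z_{t,i}$ has a density $f_i$. For $z\in I$ we have
$1/C_0\le f_i(z)\le C_0$ and $\E[|X_{t,i}|^p\,|\,Z_{t,i}=z]f_i(z)\le C_0$.
\item[(iii)] If $(X,Z)$ and $(X',Z')$ belong to distinct cells, then $(Z,Z')$ has a
density $f_{Z,Z'}$, and the function
$\E[1+|XX'|\,|\,Z=z,Z'=z']f_{Z,Z'}(z,z')$ has norm at most $C_0$ in $L^r(I\times I)$.
\end{itemize}
\end{assumption}

Let $\cP$ be the class of panels which are 2-mixing with sizes $v,u$ and satisfy
Assumption~\ref{ass}. The minimax risk is
\[
R_{N,T}=\inf_{\hat\varphi}\,\sup_{\cP}\,\E|\hat\varphi-\varphi(0)|,
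\]
where the infimum is over all estimators.

\begin{remark}\label{rem:class}
Let $\cP^{\pm}\supset\cP$ be the class obtained by writing $1+|\E[XX'|Z=z,Z'=z']|$ for
the conditional expectation in (iii). This is the local form of Assumption~5.1 of JSR
with $p_F=p_G=r$, and our $\kappa$ is their $q_{FG}$. As in their assumption, (iii)
includes two individuals at the same time, which rules out identical individuals.
Unlike JSR we ask for no smoothness of the $f_i$. In our lower bounds, however, all
$f_i$ equal one infinitely differentiable density, and the upper bounds in (ii) and
(iii) hold on the whole space. \hfill$\Box$
\end{remark}

We use the pooled local polynomial estimator. Let $U(z)$ be the vector of monomials of
degree less than $s$, with first entry $1$, and let
$U_{t,i}=U(Z_{t,i}/b)\one\{Z_{t,i}\in bI\}$. Put
\[
\hat S=\frac1{NTB}\sum_{t,i}U_{t,i}U_{t,i}^\top,\qquad
\hat g=\frac1{NTB}\sum_{t,i}X_{t,i}U_{t,i}.
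\]
The estimator $\hat\varphi_b$ is the first entry of $\hat S^{-1}\hat g$, projected onto
$[-C_0,C_0]$. It is zero if $\hat S$ is singular.

We next define the quantity which takes the place of the variance. For a size $w$ and
$y\in(0,1)$ let $\ell_w(y)=\#\{1\le k\le T: k^{-w}>y\}$. For $x\ge1$ let $\cQ(x)$ be
the set of measurable $Q:(0,1)\to\{0\}\cup[1,x]$ with $\int Q^2\le A$ and
$\int Q^p\le B$. For $M\ge1$ set
\begin{gather}
\Lambda_w(x)=\sup_{Q\in\cQ(x)}\int_0^1\ell_wQ^2,\qquad
\Theta_u(M)=\sup_{1\le x\le M}\bigl\{\Lambda_u(x)\wedge Bx^{2-p}\bigr\},\nonumber\\
V(b,M)=\frac1{TB^2}\Bigl\{\frac BN+\frac{\Lambda_v(M)}N+\Lambda_{u\vee v}(M)
+\Theta_u(M)\Bigr\},\qquad V(b)=V(b,M_b).\label{eq:V}
\end{gather}
Unless $w\in\{1,1/q\}$, the supremum has the elementary form (Lemma~\ref{lem:F})
\begin{equation}\label{eq:sum}
\Lambda_w(x)\asymp\sum_{k=1}^T\min\{A,\;x^2k^{-w},\;B^{1-q}k^{-qw}\}.
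\end{equation}

\begin{theorem}\label{thm:main}
Let $u,v\in[0,\infty]$. There is a $c>0$ such that, for all $N,T\ge1$ and $b\in(0,1]$,
\begin{itemize}
\item[(i)] $\sup_{\cP}\E|\hat\varphi_b-\varphi(0)|\lesssim b^s+V(b)^{1/2}$;
\item[(ii)] $\inf_{\hat\varphi}\sup_{\cP}
P\bigl(|\hat\varphi-\varphi(0)|\ge c\,[b^s\wedge V(b)^{1/2}]\bigr)\ge1/4$;
\item[(iii)] $R_{N,T}^2\asymp\inf_{0<b\le1}\{b^{2s}+V(b)\}$.
\end{itemize}
\end{theorem}

The first term in \eqref{eq:V} is the variance for $NT$ independent observations. The
second comes from dependence within individuals, and it too is averaged out as $N$
grows. The last two terms do not involve $N$. The third is due to common shocks which
are visible as serial dependence in each individual, and the fourth to common shocks
which are not. Part (ii) is a bound in probability, so it also limits any $O_P$ rate
which is uniform over the class.

The lower bound holds for $\cP^\pm$ by inclusion. For the upper bound we introduce
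\[
s_0=d\kappa\,\frac{p-1}{p-2}.
\]
For instance, $s\ge s_0$ whenever $d=1$, $s\ge2$ and $p\ge3$.

\begin{proposition}\label{prop:signed}
Suppose $s\ge s_0$. If $u\ge v$, then Theorem~\ref{thm:main} holds with $\cP^\pm$ in
place of $\cP$. If $u<v$, the same is true with constants which may depend on $N$.
\end{proposition}

\subsection{A comparison of the rates for a fixed number of individuals}
Both for fixed $N$ and for very large $N$, the rate can be written in terms of one
function. Let
\[
\bar v=\frac1q+\frac1\kappa=1+\frac1\kappa+\frac2{p-2},\qquad
v^*=1+\frac1\kappa+\frac2{p-2}\Bigl(1\wedge\frac s{s_0}\Bigr),
\]
and for $w\in[0,\infty]$ define
\[
\gamma(w)=\begin{cases}
\dfrac{ws}{p's+d},& w\le1;\\[2ex]
\dfrac{2w}{w+1}\cdot\dfrac{s}{p's+d},& 1<w\le1/q\text{ and }s\ge s_0;\\[2ex]
\dfrac{2s}{2s+d(1-\kappa+\kappa v^*/w)},&\text{otherwise}.
\end{cases}
\]
This function is continuous and strictly increasing, and $\gamma(v^*)=2s/(2s+d)$. We
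put $\rho_T(w)=T^{-\gamma(w)}$, with two exceptions:
\[
\rho_T(1)=\Bigl(\frac{\log T}T\Bigr)^{\gamma(1)}\qquad\text{and, if $s>s_0$,}\qquad
\rho_T(1/q)=\Bigl(\frac{(\log T)^q}T\Bigr)^{\gamma(1/q)}.
\]

\begin{corollary}\label{cor:fixed}
Let $N$ be fixed and $T\to\infty$. Then $R_{N,T}^2$ is of exact order
$\rho_T(v\wedge v^*)$, whatever the value of $u$. In particular, the usual rate is
attainable if and only if $v\ge v^*$.
\end{corollary}

\begin{remark}
Let $w=u\wedge v>0$. For fixed $N$ and common smoothness $s$, JSR (Corollaries 5.2 and
5.3) obtain the usual rate if $w\ge\bar v$. Thus their threshold on $v$ is exact when
$s\ge s_0$, and on $\cP$ it can be lowered when $s<s_0$. Below the threshold their
exponent can be written as
\[
\frac{2qw}{1+q}\cdot\frac s{p's+d}\quad(w\le1/q),\qquad
\frac{2s}{2s+d+d\kappa q(\bar v-w)}\quad(1/q<w<\bar v).
\]
This is strictly smaller than $\gamma(w\wedge v^*)$, except when $w=1/q$ and
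$s\ge s_0$. For $w\le1/q$, compare $2qw/(1+q)$ with $w\wedge 2w/(w+1)$, and note that
the third expression for $\gamma$ exceeds the second when $w>1$ and $s<s_0$. For
$w>1/q$, the denominator of $\gamma(w)$ is $2s+d+d\kappa(v^*-w)/w$, and $1/w<q$. At
the exceptional size $v=1/q\le u$, with $s>s_0$, their bound needs an extra logarithm
if it is to hold uniformly over the class. \hfill$\Box$
\end{remark}

For smooth functions and $v>1$, the slow rates are not an effect of restricting only
pairs of observations.

\begin{corollary}\label{cor:strong}
Let $N=1$, $s\ge s_0$ and $1<v<\infty$. The bound $R_{1,T}^2\gtrsim T^{-\gamma(v)}$
remains true if the series is also required to be strongly mixing, with coefficient at
lag $k$ at most $C_0(1+k)^{-v}$.
\end{corollary}

If $r=\infty$ and $s\ge s_0$, then $v^*=(2p-2)/(p-2)$. This is the critical mixing
exponent in the variance bound of Hansen (2008), and below it no estimator attains the
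usual rate uniformly.

\subsection{The rates for a growing number of individuals}
A very wide panel has the rate which belongs to the effective size
\[
w_\infty=(u\vee v)\wedge u^+,\qquad\text{where}\quad
u^+=\max\Bigl\{v^*,\;u,\;\frac{v^*}{\bar v}\Bigl(u+\frac2{p-2}\Bigr)\Bigr\}.
\]
Note that $w_\infty=u$ when $u\ge v$.

\begin{corollary}\label{cor:wide}
Let $T\to\infty$, and let $N$ depend on $T$ in any way.
\begin{itemize}
\item[(i)] We always have $R_{N,T}^2\gtrsim\rho_T(w_\infty)$.
\item[(ii)] Let $0<w\le w_\infty$ and define $b$ by $b^{2s}=\rho_T(w)$. Then
$R_{N,T}^2=O(\rho_T(w))$ if and only if $N^*=O(N)$, where
$N^*=(B+\Lambda_v(M_b))/(T\Delta^2)$.
\item[(iii)] If $s\ge s_0$ and $1/q<v<v^*\le u$, then for the usual rate, $w=v^*$, we
have
\[
N^*\asymp T^{\,d\kappa(v^*-v)/\{v(2s+d)\}}.
\]
\end{itemize}
\end{corollary}

In the situation of (iii), Theorem~5.1 of JSR needs of the order of $(N^*)^{qv}$
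individuals, where $qv>1$. Comparing $w_\infty$ with $v\wedge v^*$, we also see exactly
when a wide panel has a better rate than a single series:
\begin{itemize}
\item if $v\le v^*$, this happens if and only if $u>v$;
\item if $v>v^*$, this happens if and only if $u>1+1/\kappa$.
\end{itemize}
The second threshold involves neither the moments nor the smoothness.

\begin{remark}[Example]
Let $d=1$, $s=2$, $p=4$ and $r=\infty$. Then $v^*=3$ and
\[
\gamma(w)=\frac{6w}{11}\ \ (w\le1),\qquad \frac{12w}{11(w+1)}\ \ (1\le w\le2),\qquad
\frac{4w}{4w+3}\ \ (w\ge2).
\]
The formula of JSR gives $4w/11$ for $w\le2$ and $8/(13-w)$ for $2\le w\le3$. A wide
panel has $w_\infty=\min\{u\vee v,\,3\vee(u+1)\}$. If $v=\infty$, its exponent stays at
$4/5$ for all $u\le2$. It equals $4(u+1)/(4u+7)$ for $u>2$, and so tends to the
parametric value $1$. \hfill$\Box$
\end{remark}

\section{Least favourable panels}\label{sec:ex}
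One construction produces all four terms of \eqref{eq:V}. Fix $b\in(0,1]$ and two
measurable functions, a duration $\ell:(0,1)\to\{1,\dots,T\}$ and a height
$Q:(0,1)\to\{0\}\cup[1,M_b]$. Let $D=\{Q>0\}$ and $J=\int\ell Q^2$.

A \emph{shock} is a point $(a,y,e)\in\Z\times D\times\{-1,1\}$. It has the value $eQ(y)$
and is alive at the times $a,\dots,a+\ell(y)-1$. Given a rate $\lambda(y)$, the shocks
hit cells, independently of each other, in one of three ways.
\begin{itemize}
\item \emph{Private shocks} ($n=NT$, $\lambda_0=1$). Each individual has its own
independent family of shocks. While alive, a shock hits its individual independently at
each time with probability $\lambda(y)$.
\item \emph{Common shocks} ($n=T$, $\lambda_0=1$). There is one family of shocks. While
alive, a shock hits each individual at each time independently with probability
$\lambda(y)$.
\item \emph{Delayed shocks} ($n=T$, $\lambda_0=1/\ell$). There is one family of shocks.
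Independently for each individual, with probability $\lambda(y)\ell(y)$ a shock hits it
exactly once, at a time uniformly distributed over the life of the shock. Otherwise it
misses that individual.
\end{itemize}
With $n$ and $\lambda_0$ as listed, we define on $D$
\[
\lambda=\lambda_0\wedge\frac{\sqrt{nJ}}{\ell Q},\qquad
h=\frac{\lambda\ell Q}{\sqrt{nJ}}\le1 .
\]
For $\vartheta\in\{0,1\}$ and a small constant $\eta>0$, a family of shocks is a Poisson
process whose intensity, for each $a$ and $e$, is
\begin{equation}\label{eq:int}
\eta\,\frac{1+\vartheta e\,h(y)}2\,\frac{dy}{\lambda(y)^2\ell(y)} .
\end{equation}
The factor $\lambda^{-2}$ keeps the dependence between two cells the same whatever the
rate. We use this freedom to replace shocks which are too rare to be seen in the sample
by weaker and more frequent ones.

Let $X_{t,i}$ be the sum of the values of the shocks which hit $(t,i)$. Fix compactly
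supported $C^\infty$ densities $f_0$ and $\psi$ such that $f_0\le1/2$, $f_0=1/2$ on $I$,
$\psi$ vanishes outside $I$ and $\psi(0)>0$. Let $\psi_b=B^{-1}\psi(\cdot/b)$, and let
$\pi$ be the probability that a given cell is hit. Attach to each cell two variables
with densities
\[
\psi_b\qquad\text{and}\qquad \tilde f=(f_0-\pi\psi_b)/(1-\pi),
\]
all independent of each other and of the shocks. Let $Z_{t,i}$ be the first of these if
the cell is hit, and the second otherwise. We denote the law of this panel by
$P_\vartheta$.

\begin{theorem}\label{thm:ex}
Suppose that
\begin{equation}\label{eq:cond}
0<J\le n\Delta^2,\qquad \int Q^p/\lambda_0\le B,\qquad \int Q^2\le A.
\end{equation}
The last condition may be omitted for private shocks with $\ell\equiv1$. There is an
$\eta>0$, depending only on $d,s,p,r$, for which the following hold.
\begin{itemize}
\item[(i)] $P_\vartheta$ satisfies Assumption~\ref{ass}, with $f_i=f_0$ and
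$\varphi=2\eta\vartheta\sqrt{J/n}\;\psi_b$.
\item[(ii)] For distinct cells,
$\alpha(W_{t,i},W_{\tau,j})\le3\eta\int_D\one\{\ell(y)>|t-\tau|\}\,dy$. With private
shocks the individuals are independent. With delayed shocks each individual is an iid
sequence.
\item[(iii)] The laws of the sample under $P_0$ and $P_1$ are at total variation
distance at most $1/2$.
\end{itemize}
\end{theorem}

\begin{remark}[Example]
Take delayed shocks with $b=T^{-1/(2s+d)}$, $\ell\equiv\lfloor B^{-\kappa}\rfloor$ and
$Q=\one_{(0,A)}$. Then $B/2\le J\le B=T\Delta^2$, so \eqref{eq:cond} holds. Every
individual is iid, and the size between individuals is $1+1/\kappa\ge2$. The two values
of $\varphi(0)$ differ by a multiple of $T^{-s/(2s+d)}$, and no number of individuals
allows us to tell them apart reliably. \hfill$\Box$
\end{remark}

\section{Bandwidth selection}\label{sec:adapt}
The best bandwidth in Theorem~\ref{thm:main} depends on $u$, $v$, $p$ and $r$. We need
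not estimate these. Instead we halve the bandwidth until the estimate moves by more
than the bias can explain.

Let $C_1=C_1(d,s,C_0)$ be the constant in Lemma~\ref{lem:err}. Let $\hat k$ be the
largest integer $k\ge0$ such that $2^k\le NT$ and
\[
|\hat\varphi_{2^{-j-1}}-\hat\varphi_{2^{-j}}|\le6C_12^{-js}\qquad
\text{for all }0\le j<k .
\]

\begin{theorem}\label{thm:adapt}
Let $\hat b=2^{-\hat k}$, which depends only on the data and on $d$, $s$ and $C_0$. For
all $u,v\in[0,\infty]$, $p\in(2,\infty)$, $r\in(2,\infty]$ and $N,T\ge1$ we have
$\sup_\cP\E|\hat\varphi_{\hat b}-\varphi(0)|\lesssim R_{N,T}$.
\end{theorem}

\section{Discussion}
We have found the minimax risk for the common regression function of a 2-mixing panel,
and shown that it can be attained when the mixing sizes are unknown. Dependence within
individuals can be averaged out by adding individuals. Dependence between individuals
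sets a limit which no number of individuals removes, and it can do so while leaving no
trace in any one series.

Some questions remain. For the class $\cP^\pm$ we have not proved a matching upper
bound when $s<s_0$, or when $u<v$ and $N$ is unbounded. The obstacle is that a bound on
a signed cross moment need not survive truncation of the responses. Our bandwidth rule
uses the smoothness, and we have analysed it only on $\cP$. Finally, as is usual for
minimax bounds, the least favourable panels change with $N$ and $T$, and a particular
panel may well allow a faster rate.

\appendix
\section{Appendix: Proofs}
\subsection{Proofs: Upper bounds}
We use Theorem~1.1 of Rio (1993). If $Y,Y'$ are square integrable and
$Q_Y(y)=\inf\{x\ge0:P(|Y|>x)\le y\}$, then
\begin{equation}\label{eq:rio}
|\cov(Y,Y')|\le2\int_0^{2\alpha(Y,Y')}Q_YQ_{Y'} .
\end{equation}

\begin{lemma}\label{lem:var}
Consider a panel in $\cP$ and let $x\ge1$. Let $Y_{t,i}$ be a fixed function of
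$W_{t,i}$ with $|Y_{t,i}|\le|X_{t,i}|\one\{|X_{t,i}|\le x,\,Z_{t,i}\in bI\}$. Let
$\sigma^2=\sup_i\E Y_{0,i}^2$, and let $\bar Y$ be the average over the observed cells.
Then $\sigma^2\lesssim B$ and
\begin{align}
\var(\bar Y)&\lesssim\frac{\sigma^2+\Lambda_v(x)}{NT}+\frac{\Lambda_u(x)}T,
\label{eq:pool}\\
\var(\bar Y)&\lesssim\frac{\sigma^2+\Lambda_v(x)}{T}.\label{eq:single}
\end{align}
\end{lemma}

\begin{proof}
We first show that any $G:(0,1)\to[0,x]$ with $\int G^p\le B$ satisfies
\begin{equation}\label{eq:G}
\sum_{k=1}^T\Bigl(A\wedge\int_0^{k^{-w}}G^2\Bigr)\le2\Lambda_w(x).
\end{equation}
Let $G_1=G\vee1$ and choose $a\le A$ with $\int_0^aG_1^2=A$. The $k$th summand is at
most $\int_0^{a\wedge k^{-w}}G_1^2$, so the sum is at most $\int_0^a\ell_wG_1^2$. Since
$\int_0^aG_1^p\le B+a\le2B$, the function $Q(y)=G_1(2y)\one\{2y<a\}$ belongs to
$\cQ(x)$. As $\ell_w$ is nonincreasing,
$\int\ell_wQ^2\ge\frac12\int_0^a\ell_wG_1^2$. This gives \eqref{eq:G}.

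By Assumption~\ref{ass}(ii), $\E|Y_{t,i}|^p\le C_0B$, and both $\E|Y_{t,i}|$ and
$\sigma^2$ are at most $2C_0B$. For distinct cells, Assumption~\ref{ass}(iii) and
H\"older's inequality on $bI\times bI$ give
\begin{equation}\label{eq:cross}
|\E Y_{t,i}Y_{\tau,j}|\lesssim B^{2(1-1/r)}=A .
\end{equation}
Let $Q_i=Q_{Y_{0,i}}$ and $k=1+|t-\tau|$. Put $w=v$ if $i=j$ and $w=u$ otherwise. Using
\eqref{eq:cross}, $B^2\le A$, \eqref{eq:rio} and the monotonicity of $Q_i$ and $Q_j$, we
obtain for distinct cells
\[
|\cov(Y_{t,i},Y_{\tau,j})|\lesssim
\Bigl(A\wedge\int_0^{k^{-w}}Q_i^2\Bigr)+\Bigl(A\wedge\int_0^{k^{-w}}Q_j^2\Bigr).
\]
We may take $G=Q_i/C_0$ in \eqref{eq:G}. Hence the time average of one individual has
variance $\lesssim(\sigma^2+\Lambda_v(x))/T$, and the time averages of two individuals
have covariance $\lesssim\Lambda_u(x)/T$. Summing gives \eqref{eq:pool}. The first of
these bounds and Minkowski's inequality give \eqref{eq:single}.
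\end{proof}

\begin{lemma}\label{lem:err}
There is a constant $C_1=C_1(d,s,C_0)$ with the following property. For every panel in
$\cP$, $b\in(0,1]$ and $M\ge1$, there are random variables $\xi,\zeta\ge0$ with
\[
|\hat\varphi_b-\varphi(0)|\le C_1b^s+\xi+\zeta,\qquad \E\xi^2\lesssim V(b,M),\qquad
\E\zeta\lesssim M^{1-p}.
\]
\end{lemma}

\begin{proof}
Let $S=\E\hat S$. Since $f_i\ge1/C_0$ on $I$, the eigenvalues of $S$ are at least
$2c_1$, for some $c_1=c_1(d,s,C_0)>0$. By Taylor's theorem there is a bounded vector
$\beta$, with first entry $\varphi(0)$, such that
$\varphi(z)=\beta^\top U(z/b)+O(b^s)$ on $bI$. Thus $\E\hat g-S\beta=O(b^s)$. If
$\|\hat S-S\|\le c_1$, the error of $\hat\varphi_b$ is at most
$|\hat g-\hat S\beta|/c_1$. Otherwise it is at most $2C_0\le2C_0\|\hat S-S\|/c_1$. In
both cases
\begin{equation}\label{eq:det}
|\hat\varphi_b-\varphi(0)|\le C_1\bigl(b^s+|\hat g-\E\hat g|+\|\hat S-S\|\bigr).
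\end{equation}

An entry of $B\hat g$ is an average of $X\chi(Z)$, where $|\chi|\le\one_{bI}$. The terms
with $|X|>M$ contribute at most $2C_0BM^{1-p}$ in $L^1$ after centring. They make up
$\zeta$. It remains to show that
\begin{equation}\label{eq:claim}
\var(\bar Y)\lesssim B^2V(b,M)\qquad\text{for }Y=X\chi(Z)\one\{|X|\le M\}.
\end{equation}
Indeed, the entries of $B\hat S$ are then covered too, because the panel $(1,Z_{t,i})$
satisfies our assumptions with $2C_0$ in place of $C_0$.

If $u\ge v$, then \eqref{eq:claim} is \eqref{eq:pool} with $x=M$. Let $u<v$. If
$\Lambda_u(1)>B$, then $\Theta_u(M)\ge B$, and we use \eqref{eq:single} with $x=M$.
Otherwise let $x$ be the largest number of the form $2^j\wedge M$, $j\ge0$, with
$\Lambda_u(x)\le Bx^{2-p}$. Then $\Lambda_u(x)\le\Theta_u(M)$, so \eqref{eq:pool} gives
the required bound for $Y\one\{|X|\le x\}$. If $x=M$ we are done. If $x<M$, the
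maximality of $x$ gives
\[
\Theta_u(M)\ge B(2x\wedge M)^{2-p}\ge2^{2-p}Bx^{2-p}.
\]
The remainder $Y\one\{|X|>x\}$ therefore has
$\sigma^2\le C_0Bx^{2-p}\lesssim\Theta_u(M)$. Applying \eqref{eq:single} to it, with
level $M$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $M=M_b$ in Lemma~\ref{lem:err}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:signed}]
Part (ii) holds by inclusion, and (iii) is deduced from (i) and (ii) in
Appendix~\ref{app:adapt}. For (i) we need \eqref{eq:claim} with $M=M_b$. It follows
from \eqref{eq:pool} if $u\ge v$, and from \eqref{eq:single}, at the cost of a factor
$N$, if $u<v$. Assumption~\ref{ass}(iii) entered these bounds only through
\eqref{eq:cross}, which we now verify on $\cP^\pm$ for $Y=X\chi(Z)\one\{|X|\le M\}$.
H\"older's inequality gives $|\E XX'\chi(Z)\chi(Z')|\le C_0A$. Truncation changes the
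product by at most
\[
X^2\one\{|X|>M,\,Z\in bI\}+X'^2\one\{|X'|>M,\,Z'\in bI\}.
\]
This has expectation at most $2C_0BM^{2-p}$, and $BM^{2-p}\le A$ because $s\ge s_0$.
\end{proof}

\subsection{Proofs: Least favourable panels}
\begin{proof}[Proof of Theorem~\ref{thm:ex}]
Mark each shock with the set of cells which it hits. The marked shocks again form a
Poisson process, so disjoint classes of them are independent (Kingman, 1993). We read
off two facts from \eqref{eq:int}.
\begin{itemize}
\item[(a)] The shocks which hit a given cell have intensity
$\eta\frac12(1+\vartheta eh)\lambda^{-1}dy$ in $(y,e)$. Indeed, there are $\ell$ possible
starting times, and the probability of a hit is $\lambda$.
\item[(b)] The shocks which hit two given distinct cells, at time lag $k$, have
intensity at most $\eta\one\{\ell>k\}\,dy$ in $y$. Indeed, there are $(\ell-k)\vee0$
possible starting times, and the probability of both hits is $\lambda^2$ or $0$.
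\end{itemize}

(i) Since $1/\lambda\le1/\lambda_0+\ell Q/\sqrt{nJ}$ and $Q\le M_b$, conditions
\eqref{eq:cond} give
\begin{equation}\label{eq:mom}
\int_DQ^p/\lambda\le B+M_b^{p-1}\sqrt{J/n}\le B+M_b^{p-1}\Delta=2B .
\end{equation}
The number $H$ of hits on a cell is Poisson with mean $\mu=\eta\int_D1/\lambda$, which
does not depend on $\vartheta$. As $Q\ge1$ on $D$, we have $\pi\le\mu\le2\eta B$. Hence
$\pi\psi_b\le4\eta\|\psi\|_\infty f_0$. For small $\eta$ it follows that $\tilde f$ is
a density, and $Z_{t,i}$ has density $f_0$.

Let $X^*$ be the sum of the heights of the shocks which hit the cell. Then $X^*\ge|X|$,
$X^*\ge1$ if the cell is hit, and $\E X^*\le2\eta B$. Given $H$, the heights are iid
with $p$th moment at most $2\eta B/\mu$, by (a) and \eqref{eq:mom}. Since
$\E H^p\lesssim\mu$ for $\mu\le1$, Minkowski's inequality gives
$\E|X|^p\lesssim\eta B$. A cell which is not hit has $X=0$, so
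\[
\E[|X|^p|Z=z]f_0(z)=\psi_b(z)\,\E|X|^p\lesssim\eta,\qquad
\E[X|Z=z]f_0(z)=\psi_b(z)\,\E X .
\]
By (a), $\E X=\eta\vartheta\int_DhQ/\lambda=\eta\vartheta\sqrt{J/n}$. This gives the
stated $\varphi$. It is a multiple of $\psi(\cdot/b)$ with coefficient at most
$2\eta b^s$, so it lies in $\mathcal H^s$ for small $\eta$.

For two distinct cells, the covariance of $X^*$ and $X'^*$ is the variance of the sum of
the heights of the shocks which hit both. By (b) it is at most $\eta\int Q^2\le\eta A$.
For private shocks with $\ell\equiv1$ it is zero. Thus $\E X^*X'^*\lesssim\eta A$.
Distinguishing which of the two cells are hit, we see that the function in
Assumption~\ref{ass}(iii) is at most
\[
(1+O(\eta))f_0(z)f_0(z')+2\,\E[X^*X'^*]\,\psi_b(z)\psi_b(z').
\]
Now $\|f_0\|_r\le1$ and $\|\psi_b\|_r^2=\|\psi\|_r^2/A$. So its norm in $L^r(\R^{2d})$
is at most $1+O(\eta)\le C_0$.

(ii) Delete the shocks which hit both cells, and recompute the two observations. The
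new observations are independent. By (b), they differ from the old ones with probability
at most $\eta\int_D\one\{\ell>|t-\tau|\}$. Each of the three probabilities in the
definition of $\alpha$ changes by at most this amount, which gives the bound. Private
shocks give independent individuals by construction. A delayed shock hits an individual
at most once. Its observations at different times therefore use disjoint classes of
shocks, and are independent.

(iii) The sample is generated from the shocks which are alive at some time in
$\{1,\dots,T\}$, by a mechanism which does not depend on $\vartheta$. These shocks form
a Poisson process with a finite intensity $\nu_\vartheta$, and $d\nu_1/d\nu_0=1+eh$.
Their likelihood ratio has second moment $\exp(\int h^2d\nu_0)$ under $P_0$. For each
$y$ there are at most $2T$ starting times in each of $n/T$ families, so
\[
\int h^2\,d\nu_0\le2n\eta\int_D\frac{h^2}{\lambda^2\ell}
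=2n\eta\int\frac{\ell Q^2}{nJ}=2\eta .
\]
The total variation distance is therefore at most $\frac12(\exp(2\eta)-1)^{1/2}$, which
is at most $1/2$ for $\eta\le1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Replacing $Q$ by $Q\one_{(0,a)}$ preserves the last two conditions in \eqref{eq:cond},
and it lowers $J$ continuously to zero as $a\downarrow0$. We call this shortening $Q$.
With $M=M_b$, consider the following choices.
\begin{enumerate}
\item Private shocks, $\ell\equiv1$ and $Q=\one_{(0,B)}$. Here $J=B$.
\item Private shocks, $\ell=\ell_v$ and $Q\in\cQ(M)$ with $J\ge\Lambda_v(M)/2$.
\item Common shocks, $\ell=\ell_{u\vee v}$ and $Q\in\cQ(M)$ with
$J\ge\Lambda_{u\vee v}(M)/2$.
\item Delayed shocks, $\ell=\ell_u$ and $Q\in\cQ(x)$ for a suitable $x\le M$, shortened
so that $\Theta_u(M)/2\le J\le Bx^{2-p}$. Here
$\int Q^p/\lambda_0=\int\ell Q^p\le x^{p-2}J\le B$.
\end{enumerate}
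For one of them $J/(nB^2)\ge V(b)/8$. If $J>n\Delta^2$, we shorten $Q$ until
$J=n\Delta^2$. Then Theorem~\ref{thm:ex} applies. The set $\{\ell_w>k\}$ has measure at
most $(1+k)^{-w}$, so by its parts (i) and (ii) both $P_0$ and $P_1$ belong to $\cP$.
Their values of $\varphi(0)$ differ by
\[
2\delta:=2\eta\psi(0)B^{-1}\sqrt{J/n}\gtrsim b^s\wedge V(b)^{1/2}.
\]
No estimate is within less than $\delta$ of both values. By part (iii), the
probabilities of $\{|\hat\varphi-\varphi(0)|\ge\delta\}$ under $P_0$ and $P_1$ add up to
at least $1/2$.
\end{proof}

\subsection{Proofs: Minimax risk and bandwidth selection}\label{app:adapt}
\begin{lemma}\label{lem:scale}
Let $0<b'\le b\le1$ and $M,M'\ge1$. Each of the four terms of $V(b,M)$ is at most
$(1\vee M/M')^2$ times the corresponding term of $V(b',M')$. Consequently each term of
$V(b)$ is nonincreasing in $b$, and for $K\ge1$ with $Kb\le1$,
\begin{equation}\label{eq:rev}
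V(Kb)\ge K^{-2d-2s/(p-1)}V(b).
\end{equation}
\end{lemma}

\begin{proof}
Primes refer to the bandwidth $b'$. Let $a=(B/B')^2$, so that $A/a\le A'$ and
$B/a\le B'$. Let $1\le x\le M$ and $x'=x\wedge M'$. If $Q\in\cQ(x)$, then
$y\mapsto(Q(ay)\wedge x')\one\{ay<1\}$ belongs to $\cQ'(x')$. As $\ell_w$ is
nonincreasing, we get $\Lambda_w(x)\le a(x/x')^2\Lambda'_w(x')$. Also
$x/x'\le1\vee M/M'$ and $Bx^{2-p}\le aB'x'^{\,2-p}$. This proves the first claim. The
second follows because $M_b\le M_{b'}$. Finally, $B^2V(b,M)$ is nondecreasing in $b$ by
its definition, so
$V(Kb)\ge K^{-2d}V(b,M_{Kb})\ge K^{-2d}(M_{Kb}/M_b)^2V(b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii) and Theorem~\ref{thm:adapt}]
The upper bound in (iii) follows from (i). If $V(1)>1$, then $R_{N,T}\gtrsim1$ by (ii).
Both claims are then clear, because $V(1)\le4$ and the error of any $\hat\varphi_b$ is at
most $2C_0$.

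Otherwise let $k\ge0$ be the largest integer with $V(2^{-k})\le2^{-2ks}$. It exists, and
$2^k\le NT$, because $V(b)\ge1/(NTB)$. Part (ii) with $b=2^{-k-1}$ gives
$R_{N,T}\gtrsim2^{-ks}$. This proves (iii), since the infimum is at most
$2\cdot2^{-2ks}$.

Let $D_j=|\hat\varphi_{2^{-j}}-\varphi(0)|$ and $E_j=(D_j-2C_12^{-js})\vee0$. If
$\hat k\ge k$, then
\[
D_{\hat k}\le D_k+6C_1\sum_{j\ge k}2^{-js}\lesssim E_k+2^{-ks}.
\]
If $\hat k=j<k$, then $D_j+D_{j+1}>6C_12^{-js}$. Hence $E_j+E_{j+1}>2C_12^{-js}$, and so
$D_j\le2(E_j+E_{j+1})$. In both cases $D_{\hat k}\lesssim2^{-ks}+\sum_{j\le k}E_j$.

For $j\le k$ apply Lemma~\ref{lem:err} with $b=2^{-j}$ and
$M=2^{(k-j)s/4}M_{2^{-k}}$. It gives $E_j\le2^{js}\xi^2/C_1+\zeta$. By
Lemma~\ref{lem:scale}, $V(2^{-j},M)\le2^{(k-j)s/2}2^{-2ks}$. Therefore
\[
\E E_j\lesssim2^{-ks}\bigl(2^{-(k-j)s/2}+2^{-(k-j)s(p-1)/4}\bigr).
\]
Summing over $j$ yields $\E D_{\hat k}\lesssim2^{-ks}\lesssim R_{N,T}$.
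\end{proof}

\subsection{Proofs: Explicit rates}
\begin{lemma}\label{lem:F}
Let $x\ge1$ and $F(L)=L\min\{A,\,x^2L^{-w},\,B^{1-q}L^{-qw}\}$ for real $L\ge1$. Then
\[
\tfrac12\max_{1\le L\le T}F(L)\le\Lambda_w(x)\le\sum_{k=1}^TF(k)/k .
\]
The two sides have the same order if $F$ is not equal to a positive constant on any
interval. In particular this is so, and \eqref{eq:sum} holds, if $w\notin\{1,1/q\}$.
\end{lemma}

\begin{proof}
For $w=\infty$ we have $\Lambda_w(x)=F(1)=A$ and $F(L)=0$ for $L>1$. Let $w<\infty$.
The upper bound follows from $\int\ell_wQ^2=\sum_k\int_0^{k^{-w}}Q^2$ and H\"older's
inequality.

For the lower bound let $L\le T$ be an integer and $a=L^{-w}$, so that $\ell_w\ge L$ on
$(0,a)$. If $a\ge A$, take $Q=\one_{(0,A)}$. If $a<A$, take
$Q=\{F(L)/(La)\}^{1/2}\one_{(0,a)}$, whose height lies between $1$ and
$x\wedge(B/a)^{1/p}$. In both cases $Q\in\cQ(x)$ and $\int\ell_wQ^2\ge F(L)$. For real
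$L$ use $F(\lfloor L\rfloor)\ge F(L)/2$.

Finally, $F$ consists of at most three power functions. On a piece with nonzero
exponent, the sum of $F(k)/k$ is at most a constant times the maximum of $F$ there.
\end{proof}

\begin{lemma}\label{lem:bal}
Let $T$ be large.
\begin{itemize}
\item[(i)] If $w\in[0,\infty]$ and $b^{2s}=\rho_T(w)$, then
$\Lambda_w(M_b)\asymp T\Delta^2$.
\item[(ii)] If $u<\infty$ and $b^{2s}=\rho_T(u^+)$, then
$\Theta_u(M_b)\asymp T\Delta^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $M=M_b$ and $m=BM^{-p}=b^{p's+d}$, so that $\Delta=Mm$.

(i) For $w=\infty$ we have $\Lambda_w(M)=A=T\Delta^2$. For $w=0$ we have $b=1$, and both
sides equal $T$. Let $0<w<\infty$ and take $x=M$ in Lemma~\ref{lem:F}. The second entry
of the minimum in $F$ is at most the third exactly when $L^{-w}\le m$. Moreover
$M^2m\le A$ exactly when $s\ge s_0$. Put
\[
L_1=B^{-\kappa v^*/w},\qquad L_2=m^{-1/w}.
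\]
If $s\ge s_0$, then $F(L)$ equals $AL$ up to $L_1$, then $B^{1-q}L^{1-qw}$ up to $L_2$,
and $M^2L^{1-w}$ after that. If $s\le s_0$, then $F(L)$ equals $AL$ up to $L_1$ and
$M^2L^{1-w}$ after that. The three lines in the definition of $\gamma$ correspond to the
following cases, in which we take $b^{2s}=T^{-\gamma(w)}$.
\begin{itemize}
\item If $w\le1$, then $F$ is nondecreasing and $T^{-w}=m^2$. Hence
$F(T)=TM^2m^2=T\Delta^2$.
\item If $1<w\le1/q$ and $s\ge s_0$, then $F$ is maximal at $L_2$ and $T=m^{-1-1/w}$.
Hence $F(L_2)=M^2mL_2=T\Delta^2$.
\item Otherwise $F$ is maximal at $L_1$, and $F(L_1)=AL_1=T\Delta^2$.
\end{itemize}
In the last two cases the maximiser is at most $T$, because $M^2m\ge\Delta^2$ and
$A\ge\Delta^2$. Lemma~\ref{lem:F} now gives (i), apart from the two exceptional sizes.
For these we use $\ell_w(y)\asymp T\wedge y^{-1/w}$.

Let $w=1$. Then $m^2=(\log T)/T$ and $T\Delta^2=M^2\log T$. The upper bound follows from
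$F\le M^2$. For the lower bound take $Q=M\one_{(0,a)}$ with $a=m\wedge(A/M^2)$. Since
$aT\ge a/m^2\ge b^{-s}$, we get $\int\ell_1Q^2\gtrsim M^2\log(aT)\gtrsim M^2\log T$.

Let $w=1/q$ and $s>s_0$. Then $T\Delta^2=B^{1-q}(\log T)^q$ and $m^{-q}\le T$. Put
$a=B^{1+\kappa/q}$ and $\mathcal L=\log(a/m)\asymp\log T$. For $Q\in\cQ(M)$, the
integrals of $y^{-q}Q^2$ over $(0,m)$ and $(a,1)$ are bounded by multiples of
$M^2m^{1-q}$ and $a^{-q}A$. Both equal $B^{1-q}$. By H\"older's inequality, the integral
over $(m,a)$ is at most $B^{1-q}\mathcal L^q$. This value is attained by
$Q(y)=\{B/(\mathcal Ly)\}^{1/p}\one\{m<y<a\}$. For large $T$ this function belongs to
$\cQ(M)$: its nonzero values lie in $[1,M]$, $\int Q^p=B$ and
$\int Q^2\le q^{-1}\mathcal L^{-2/p}A$.

(ii) Let $u\le1+1/\kappa$. Then $u^+=v^*$ and $T\Delta^2=B\ge\Theta_u(M)$.
Lemma~\ref{lem:F}, with $x=1$ and $L=B^{-\kappa}\le T$, gives $\Lambda_u(1)\ge AL/2=B/2$.
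Hence $\Theta_u(M)\ge B/2$.

Let $u>1+1/\kappa$ and put $L(x)=(x^2/A)^{1/u}$. By Lemma~\ref{lem:F},
\[
\Lambda_u(x)\le\sum_k(A\wedge x^2k^{-u})\lesssim AL(x).
\]
The equation $AL(x)=Bx^{2-p}$ has a unique solution $x_0$, and $x_0\ge1$. With
$x_1=x_0\wedge M$, monotonicity of the two sides gives $\Theta_u(M)\lesssim AL(x_1)$.
Solving the equation, we find $L(x_0)=B^{-\kappa\bar v/(u+2/(p-2))}$. Furthermore
$L(M)=B^{-\kappa v^*/u}$ if $s\le s_0$, and $L(M)\ge B^{-\kappa\bar v/u}\ge L(x_0)$ if
$s\ge s_0$. In either case $L(x_1)=B^{-\kappa v^*/u^+}$. It follows that
$AL(x_1)=T\Delta^2$ and $L(x_1)\le T$.

At $x=x_1$ and $L=L(x_1)$, the first two entries of the minimum in $F$ equal $A$. The
third is at least $A$, because $Bx_1^{2-p}\ge AL(x_1)\ge A$. Hence
$\Lambda_u(x_1)\ge AL(x_1)/2$, and therefore $\Theta_u(M)\ge AL(x_1)/2$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:fixed} and \ref{cor:wide}]
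Say that a term of $V$ is balanced at $b$ if it has order $b^{2s}$ there. The terms are
nonincreasing in $b$. So if each of several terms is balanced at some bandwidth, their
sum is balanced at the largest of these bandwidths.

For fixed $N$, $V(b)$ has the order of $(B+\Lambda_v(M_b))/(TB^2)$, because
$\Theta_u\le B$ and $\Lambda_{u\vee v}\le\Lambda_v$. These two terms are balanced at
$b^{2s}=\rho_T(v^*)$ and, by Lemma~\ref{lem:bal}, at $b^{2s}=\rho_T(v)$.
Corollary~\ref{cor:fixed} follows from Theorem~\ref{thm:main}(i) and (ii).

By Lemma~\ref{lem:bal}, the sum of the last two terms of $V$ is balanced at
$b^{2s}=\rho_T(w_\infty)$. For $u=\infty$ we use here that $\Theta_u\le\Lambda_u$. This
gives Corollary~\ref{cor:wide}(i). At the bandwidth in (ii), these two terms are
$O(b^{2s})$ and the first two add up to $b^{2s}N^*/N$. So $N^*=O(N)$ is sufficient. If
$N^*/N\to\infty$ along a subsequence, then by \eqref{eq:rev}, for each fixed $K$, we
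eventually have $V(Kb)\ge(Kb)^{2s}$ along it. Theorem~\ref{thm:main}(ii) then gives
$R_{N,T}\gtrsim K^sb^s$ with a constant free of $K$, which proves necessity.

In (iii) we have $T\Delta^2=B$. Also
$L_1=B^{-\kappa v^*/v}\le B^{-q-\kappa}\le B^{-1-2s/d}=T$. Hence
$\Lambda_v(M_b)\asymp AL_1$ by Lemma~\ref{lem:F}, and $N^*\asymp B^{-\kappa(v^*-v)/v}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
Let $b^{2s}=T^{-\gamma(v)}$, and let $L\in\{L_1,L_2\}$ be the maximiser of $F$ in the
proof of Lemma~\ref{lem:bal}(i). Put $a=L^{-v}$ and $x=(B/a)^{1/p}$. Then
$1\le x\le M_b$, $x^2a\le A$ and $Lx^2a=F(L)=T\Delta^2$. Apply Theorem~\ref{thm:ex} with
private shocks, $\ell\equiv\lfloor L\rfloor$ and $Q=x\one_{(0,a)}$. Here
$T\Delta^2/2\le J\le T\Delta^2$, so the two values of $\varphi(0)$ differ by a multiple
of $b^s$. Moreover
\[
\frac{\sqrt{TJ}}{\ell x}\ge\frac{J}{\Delta\ell x}=\frac{xa}\Delta
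=\Bigl(\frac{M_b}x\Bigr)^{p-1}\ge1 ,
\]
and hence $\lambda\equiv1$. A shock therefore hits both $\{t\le0\}$ and $\{t\ge k\}$ only
if it hits the times $0$ and $k$. The deletion argument for Theorem~\ref{thm:ex}(ii) now
applies to the whole past and future. It bounds the strong mixing coefficient by
$3\eta a\one\{1+k\le L\}\le3\eta(1+k)^{-v}$. We conclude as in the proof of
Theorem~\ref{thm:main}(ii).
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep1pt}
\item N. Asin and J. Johannes. Adaptive nonparametric estimation in the presence of
dependence. \emph{J. Nonparametr. Stat.}, 29, 2017. arXiv:1602.00531.
\item D. Bosq. \emph{Nonparametric Statistics for Stochastic Processes}. Springer, New
York, 1998.
\item T. T. Cai and M. Yuan. Optimal estimation of the mean function based on discretely
sampled functional data: phase transition. \emph{Ann. Statist.}, 39:2330--2355, 2011.
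\item D. R. Cox. Long-range dependence: a review. In \emph{Statistics: An Appraisal},
pages 55--74. Iowa State University Press, 1984.
\item D. R. Cox and P. A. W. Lewis. Multivariate point processes. In \emph{Proc. Sixth
Berkeley Symp. Math. Statist. Probab.}, volume 3, pages 401--448, 1972.
\item P. Doukhan, P. Massart and E. Rio. The functional central limit theorem for
strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 30:63--82,
1994.
\item P. Hall and J. D. Hart. Nonparametric regression with long-range dependence.
\emph{Stochastic Process. Appl.}, 36:339--351, 1990.
\item B. E. Hansen. Uniform convergence rates for kernel estimation with dependent data.
\emph{Econometric Theory}, 24:726--748, 2008.
\item J. Johannes and S. Subba Rao. Nonparametric estimation for dependent data with an
application to panel time series. arXiv:0706.3923, 2007.
\item J. F. C. Kingman. \emph{Poisson Processes}. Oxford University Press, 1993.
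\item J. Lee and P. M. Robinson. Panel nonparametric regression with fixed effects.
\emph{J. Econometrics}, 188:346--362, 2015.
\item O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise.
\emph{Theory Probab. Appl.}, 35:454--466, 1990.
\item H. Liu and C. Gao. Density estimation with contamination: minimax rates and theory
of adaptation. \emph{Electron. J. Stat.}, 13, 2019. arXiv:1712.07801.
\item E. Rio. Covariance inequalities for strongly mixing processes. \emph{Ann. Inst.
H. Poincar\'e Probab. Statist.}, 29:587--597, 1993.
\item C. J. Stone. Optimal rates of convergence for nonparametric estimators.
\emph{Ann. Statist.}, 8:1348--1360, 1980.
\item Y. Yang. Nonparametric regression with dependent errors. \emph{Bernoulli},
7:633--655, 2001.
\end{list}}
\end{document}
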